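\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof that Rich Rankings Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contextual repeated selection (CRS) model of Seshadri, Ragain and Ugander describes multimodal distributions over rankings of $n$ items. Their main theorem bounds the squared error of the maximum likelihood estimator from $\ell$ rankings by $O(n^7/\ell)$, in expectation and in the tail. We give a short, self-contained proof. One telescoping identity replaces their spectral computation, and two applications of Jensen's inequality replace their analysis of a random quadratic form. The proof covers every part of the theorem, including its structure-dependent bound. It also removes the assumption on the sample size and improves the rate to $O(n^5\log n/\ell)$. The same lemmas give their rates for the multinomial logit and Plackett-Luce models in a paragraph each.
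\end{abstract}

\section{Introduction}

A ranking can be read from the top as a sequence of choices from a shrinking set, so every choice model defines a ranking model. The multinomial logit (MNL) model leads in this way to the Plackett-Luce (PL) model. Seshadri, Ragain and Ugander~\cite{sru} started instead from the context-dependent utility model (CDM)~\cite{spu}, in which the utility of an item depends on the other items on offer. They called the result the \emph{contextual repeated selection} (CRS) model. Their main theoretical result \cite[Theorem 3]{sru} is a tail bound and an expected risk bound for its maximum likelihood estimator (MLE).

Their proof, the only one we know of, has two long parts. The first is a risk bound for fixed choice sets. It whitens the gradient of the likelihood by a pseudoinverse, and it uses an eigenvalue theorem for rank-one updates and a block Hanson-Wright-type inequality. The second is a lower bound on the second eigenvalue of the design. It finds the spectrum of an $n(n-1)\times n(n-1)$ matrix explicitly, with eigenvalues involving the square root of a sextic in $n$. The two parts are joined by conditioning on the choice sets.

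We replace both parts. For the design, we observe that when an item $z$ is chosen, the utility gap between two remaining items $x$ and $y$ drops by exactly $u_{xz}-u_{yz}$. If every $z$ is often ranked above every pair $x,y$, then summing these drops controls the parameter, and no matrix has to be diagonalized (Lemma~\ref{lem:design}). For the noise, we use only that a likelihood ratio has mean one. Averaging this fact over a Gaussian limits how much any estimator can overfit (Lemma~\ref{lem:mix}). This step applies to the rankings directly, so we never condition on the choice sets.

The complete proof of the main theorem is Appendix~\ref{app:crs} together with the four short lemmas of Appendix~\ref{app:lemmas}. The only concentration result it quotes is the Chernoff bound for a binomial variable.

{\bf Other related work.}
The method of Lemma~\ref{lem:mix} is known. Comparing a Gaussian prior with a narrower Gaussian is how Kakade and Ng~\cite{kn} bound the regret of Bayesian prediction, and mixtures of likelihood ratios are classical~\cite{robbins}. The combination of mixing and regret bounds is an established route to confidence sets~\cite{clerico,kirschner}. The use closest to ours is by Lee, Yun and Jun~\cite{lyj}, who treat the constrained MLE with a uniform prior. Their bound contains a logarithm of the sample size, which we avoid by letting the prior shrink with $\ell$. Lemma~\ref{lem:curv} is the usual strong convexity step~\cite{shah,spu,sru}. From~\cite{sru} we also keep the idea of applying a Chernoff bound to counts and falling back on the diameter of the parameter set when a count is too small. Isolating context effects by differencing log-odds across sets goes back to Batsell and Polking~\cite{bp} and underlies the identifiability results of~\cite{spu}. What we add is the quantitative use of these differences along a whole ranking, and the short argument that results. For more on the PL model, see~\cite{hox,hx}.

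\section{Rankings as sequences of choices}

Let $\X$ be a set of $n\ge2$ items. Fix $B>0$, and write $\beta=e^{-2B}$ and $R=4B^2n$. Norms without a subscript are Euclidean, and sums over $\{x,y\}$ run over unordered pairs of distinct items.

\paragraph{Logit choice.}
A parameter $u\in\mathbb{R}^d$ gives each item $x$ of a set $S\subseteq\X$ a utility $u_x(S)=\langle u,\phi(x,S)\rangle$, where the vectors $\phi(x,S)$ are known. The item is chosen with probability
\[
P_u(x\mid S)=\frac{\exp(u_x(S))}{\sum_{y\in S}\exp(u_y(S))}.
\]
The two models of interest, with the parameter sets used in~\cite{sru}, are
\begin{align*}
\text{MNL:}\quad&d=n, & u_x(S)&=u_x, & \Theta_B&=\{u:\ \1^Tu=0,\ \|u\|_\infty\le B\},\\
\text{CDM:}\quad&d=n(n-1), & u_x(S)&=\sum_{z\in S\setminus x}u_{xz}, & \Theta_B&=\Big\{u:\ \1^Tu=0,\ \max_x\sum_{z\ne x}|u_{xz}|\le B\Big\}.
\end{align*}
In both cases $\Theta_B$ is compact and convex, its squared diameter is at most $R$, and $|u_x(S)|\le B$ for $u\in\Theta_B$.

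\paragraph{Repeated selection.}
To draw a ranking, choose its top item from $\X$, its second item from those that remain, and so on. With MNL choices this is the PL model, and with CDM choices it is the full CRS model. A sample of $\ell$ independent rankings consists of $m=\ell(n-1)$ choices $(x_j,S_j)$ with $|S_j|\ge2$. In Theorem~\ref{thm:mnl} only, the data are instead $m$ independent choices from fixed sets $S_j$. In either setting, and for every $u\in\mathbb{R}^d$, the likelihood $\prod_jP_u(x_j\mid S_j)$ is a positive probability mass function on the finite set of possible datasets.

\paragraph{Estimation.}
The data are drawn with a parameter $u^\star\in\Theta_B$. As in~\cite{sru}, the MLE $\hat u$ maximizes the likelihood over $\Theta_B$. Ties may be broken by any rule. We write $\Delta=\hat u-u^\star$, so that $\Delta\perp\1$ and $\|\Delta\|^2\le R$.

\paragraph{Structure of the choice sets.}
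For $v\in\mathbb{R}^d$ define
\begin{equation}\label{eq:q}
q_S(v)=\min_{c\in\mathbb{R}}\sum_{x\in S}(v_x(S)-c)^2=\frac1{|S|}\sum_{\{x,y\}\subseteq S}\big(v_x(S)-v_y(S)\big)^2,
\qquad Q(v)=\sum_{j=1}^mq_{S_j}(v).
\end{equation}
The symmetric matrix $L$ that~\cite{sru} attaches to CDM data is given by $v^TLv=Q(v)/m$. The Laplacian attached there to MNL data, which we call $L_0$, is given by $v^TL_0v=\frac1m\sum_j|S_j|\,q_{S_j}(v)$. Both are positive semidefinite and annihilate $\1$. The second smallest eigenvalue $\lambda_2$ of either is therefore the minimum of its quadratic form over unit vectors $v\perp\1$.

\section{Guarantees for MNL and Plackett-Luce}

We first record what the method gives for the two classical models. These are the rates of Theorems 1 and 2 of~\cite{sru}, with no attempt to match the constants. They are by-products, and the proof of the main theorem does not use them. All proofs are in the appendices.

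\begin{theorem}\label{thm:mnl}
Consider $m$ independent MNL choices from fixed sets of size at most $k$, with $\lambda_2(L_0)>0$. Let $r=4e^{4B}k^4/(m\lambda_2(L_0)^2)$. Then for all $t\ge0$,
\[
\Prob\big[\|\hat u-u^\star\|^2\ge(1+t)r\big]\le e^{-t},\qquad \E\|\hat u-u^\star\|^2\le r.
\]
\end{theorem}

\begin{theorem}\label{thm:pl}
Consider $\ell$ independent PL rankings, where $\ell>4\log(\sqrt{\alpha_B}\,n)/\alpha_B^2$ and $\alpha_B=1/(4+8e^{3B})$. There is a constant $\gamma_B$, depending only on $B$, such that for all $t\ge1$,
\[
\Prob\Big[\|\hat u-u^\star\|^2\ge\gamma_B\frac{n}{\ell}t\Big]\le e^{-t},\qquad \E\|\hat u-u^\star\|^2\le\gamma_B\frac n\ell.
\]
\end{theorem}

\section{Guarantees for the CRS model}

We now state the main theorem, in a form somewhat stronger than the original.

\begin{theorem}\label{thm:crs}
Consider $\ell\ge1$ independent rankings from the full CRS model with parameter $u^\star\in\Theta_B$. Let $C=288e^{4B}$ and $D=2n^2\log(3ne^{2B})$.
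\begin{enumerate}
\item[(a)] For all $t\ge0$,
\[
\Prob\Big[\|\hat u-u^\star\|^2>\frac{Cn^3(D+t)}{\ell}\Big]\le e^{-t},\qquad \E\|\hat u-u^\star\|^2\le\frac{Cn^3D}{\ell}.
\]
\item[(b)] With $c_B'=24(1+B)C$ and $c_B=(72c_B'+96B^2)e^{2B}$,
\[
\E\|\hat u-u^\star\|^2\le\E\Big[\min\Big\{\frac{c_B'n^3}{\ell\lambda_2(L)},\,4B^2n\Big\}\Big]\le c_B\frac{n^6}{\ell},
\]
where the minimum is $4B^2n$ if $\lambda_2(L)=0$.
\end{enumerate}
\end{theorem}

Theorem 3 of~\cite{sru} assumes $\ell>8ne^{2B}\log(8ne^{2B})^2$ and makes two claims. One is the chain in (b), with $n^7$ in place of $n^6$. The other is that for $t>1$ the squared error exceeds $c_B'''n^7t/\ell$ with probability at most $e^{-t}$ plus a nonnegative term. Since $\log(3n)\le n$ for $n\ge2$, we have
\begin{equation}\label{eq:D}
D\le2(1+B)n^3.
\end{equation}
Hence (a) implies the second claim with $c_B'''=(3+2B)C$, and Theorem~\ref{thm:crs} contains the original theorem in full.

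The new proof also avoids two steps of the original that need repair. First, \cite{sru} applies a bound for independent choices from fixed sets conditionally on all the choice sets of the rankings. Two consecutive sets reveal the choice between them, so under this conditioning the choices no longer follow the model. Second, Lemma 3 of~\cite{sru} asserts a sub-Gaussian tail for quadratic forms. For $m$ independent signs and the matrix $\1\1^T/m$, it would give $\Prob[\chi_1^2\ge1+t]\le2e^{-ct^2}$ as $m\to\infty$, which fails for large $t$. Theorem~\ref{thm:crs} shows that the conclusion of~\cite{sru} is nevertheless correct.

\section{Conclusion}

The CRS risk bound rests on two observations: consecutive choice sets expose differences of parameters, and a likelihood ratio has mean one. They give the rate $O(n^5\log n/\ell)$ for fixed $B$. We do not claim that this rate is optimal. The simulations in~\cite{sru} point to $n^2/\ell$, and we leave the gap open.

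\appendix

\section{Main proofs}

{\bf Notation.}
For $v\in\mathbb{R}^d$, the log-likelihood ratio is
\[
\Lambda(v)=\sum_{j=1}^m\log\frac{P_{u^\star+v}(x_j\mid S_j)}{P_{u^\star}(x_j\mid S_j)}.
\]
For distinct items $x,y,z$, let $N(z;x,y)$ be the number of rankings that place $z$ above both $x$ and $y$. Let $\G$ be the event that all these counts are at least $\beta\ell/6$. For $n=2$ this event always holds.

We split a CDM vector $v\perp\1$ into its column means and a remainder:
\begin{equation}\label{eq:split}
b_z=\frac1{n-1}\sum_{x\ne z}v_{xz},\qquad w_{xz}=v_{xz}-b_z.
\end{equation}
Then $\sum_zb_z=0$ and $\|v\|^2=\|w\|^2+(n-1)\|b\|^2$. Note also that $B^2\le1/\beta$.

\subsection{Proof of Theorem~\ref{thm:mnl}}

Let $a=\beta m\lambda_2(L_0)/(2k^2)$, so that $r=m/a^2$. Since $Q(\Delta)\ge\frac mk\Delta^TL_0\Delta$, Lemma~\ref{lem:curv} gives $\Lambda(\Delta)\ge a\|\Delta\|^2$. Put $\kappa=m/(2a)$. Lemma~\ref{lem:mix} with $K=m$ gives
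\[
\E e^{\kappa\|\Delta\|^2/r}=\E e^{a\|\Delta\|^2/2}\le\Big(1+\frac m{an}\Big)^{n/2}\le e^{\kappa}.
\]
As $q_S(v)\le\|v\|^2$, we have $\lambda_2(L_0)\le k$ and hence $\kappa\ge1$. By Jensen's inequality, $\E e^{\|\Delta\|^2/r}\le e$. Markov's and Jensen's inequalities now give the two claims.\qed

\subsection{Proof of Theorem~\ref{thm:pl}}

Two items $x,y$ lie together in exactly $\ell+\sum_{z\ne x,y}N(z;x,y)$ of the sets $S_j$. On $\G$ this number is at least $(n-1)\beta\ell/6\ge n\beta\ell/12$, so
\[
Q(\Delta)\ge\frac{\beta\ell}{12}\sum_{\{x,y\}}(\Delta_x-\Delta_y)^2=\frac{n\beta\ell}{12}\|\Delta\|^2.
\]
By Lemma~\ref{lem:curv}, $\Lambda(\Delta)\ge a\|\Delta\|^2$ on $\G$, where $a=\beta^2\ell/24$. Lemma~\ref{lem:mix} with $K=n\ell$ gives $\E[1_\G e^{a\|\Delta\|^2/2}]\le(5/\beta)^n$. For $V=a\|\Delta\|^2/(8n)$, Jensen's inequality then gives $\E[1_\G e^V]\le5/\beta$.

We always have $V\le aR/(8n)\le\beta\ell/48$. The assumption on $\ell$ and the bound $\alpha_B^2\le\beta/64$ give $n^3\le\alpha_B^{-3/2}e^{\beta\ell/48}$. By Lemma~\ref{lem:count}, $\E[1_{\G^c}e^V]\le\alpha_B^{-3/2}$. Thus $\E e^V$ is bounded in terms of $B$ alone, and Markov's and Jensen's inequalities finish the proof.\qed

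\subsection{Proof of Theorem~\ref{thm:crs}}\label{app:crs}

Write $\lambda=\lambda_2(L)$, and let $b,w$ be the parts~\eqref{eq:split} of $\Delta$. All the bounds come from one nonnegative random variable,
\[
T=\frac{\beta}{4n}Q(\Delta)\ \text{ on }\G,\qquad T=\frac{\beta\ell}{24}\ \text{ on }\G^c.
\]

{\bf Tail bound and expected risk.}
First, $T$ controls the error. For every dataset,
\begin{equation}\label{eq:three}
\|\Delta\|^2\le\frac{Cn^3T}{\ell},\qquad \|w\|^2\le\frac{CnT}{\ell},\qquad \lambda\|\Delta\|^2\le\frac{CT}{\ell}.
\end{equation}
On $\G$, substitute $Q(\Delta)=4nT/\beta$ into Lemma~\ref{lem:design}(i) and into $\lambda\|\Delta\|^2\le Q(\Delta)/m$, and recall that $C=288/\beta^2$. On $\G^c$ we have $CT/\ell=12/\beta\ge12B^2$, while $\|w\|^2\le\|\Delta\|^2\le4B^2n$ and, by Lemma~\ref{lem:design}(ii), $\lambda\le2/n$.

Second, $T$ has a small exponential moment. Let $a=\beta^2\ell/(144n^3)$. On $\G$, Lemma~\ref{lem:curv} says that $\Lambda(\Delta)\ge2T$, and the first bound in~\eqref{eq:three} says that $\frac a2\|\Delta\|^2\le T$. Hence $T\le\Lambda(\Delta)-\frac a2\|\Delta\|^2$ on $\G$. For the CDM, $\|\phi(x,S)\|^2=|S|-1$, so Lemma~\ref{lem:mix} applies with $K=\ell\sum_{k=2}^n(k-1)=\ell d/2$. Using Lemma~\ref{lem:count} on $\G^c$, and then $1\le d/2\le n^2/2$, we obtain
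\begin{equation}\label{eq:mgf}
\E e^T\le\Big(1+\frac{72n^3}{\beta^2}\Big)^{d/2}+n^3\le\Big(\frac{74n^3}{\beta^2}\Big)^{d/2}\le\Big(\frac{3n}{\beta}\Big)^{2n^2}=e^D.
\end{equation}
So $\Prob[T>D+t]\le e^{-t}$ and $\E T\le D$. With the first bound in~\eqref{eq:three}, this proves (a).

{\bf Structure-dependent bound.}
Let $Z=\min\{c_B'n^3/(\ell\lambda),R\}$. On $\G$, Lemma~\ref{lem:design}(i) gives $\lambda\ge\beta/(72n^3)$. By Lemma~\ref{lem:count} and $e^{-s}\le1/s$,
\[
\E Z\le\frac{72c_B'n^6}{\beta\ell}+4B^2n^4\cdot\frac{24}{\beta\ell}\le c_B\frac{n^6}{\ell}.
\]

It remains to show $\E\|\Delta\|^2\le\E Z$. Let $\varepsilon=c_B'n^4/(2\ell)=12(1+B)Cn^4/\ell$. Since $\lambda\le2/n$, we always have $Z\ge\min\{\varepsilon,R\}$. If $\varepsilon\ge R$, then $Z=R\ge\|\Delta\|^2$ and we are done. Otherwise $Z\ge\varepsilon$ always. For $n=2$, part (a) and~\eqref{eq:D} give $\E\|\Delta\|^2\le\varepsilon$, which suffices. For $n\ge3$ we claim that
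\begin{equation}\label{eq:claim}
\|\Delta\|^2\le\frac34Z+\frac C\ell\big(nT+n^3(T-D)_+\big).
\end{equation}
If $Z<R$, then by~\eqref{eq:three},
\[
\|\Delta\|^2\le\frac{CT}{\ell}\min\Big\{\frac1\lambda,n^3\Big\}\le\frac{CD}{\ell\lambda}+\frac{Cn^3}{\ell}(T-D)_+,
\]
and $CD/(\ell\lambda)\le Z/12$ by~\eqref{eq:D}. If $Z=R$, we use $\|b\|_1\le\|\Delta\|_1/(n-1)\le2Bn/(n-1)$. The entries of $b$ sum to zero, so $\|b\|^2\le\|b\|_\infty\|b\|_1\le\frac12\|b\|_1^2$. Therefore
\[
\|\Delta\|^2=(n-1)\|b\|^2+\|w\|^2\le\frac{n}{2(n-1)}R+\frac{CnT}{\ell}\le\frac34Z+\frac{CnT}{\ell}.
\]
This proves~\eqref{eq:claim}. By~\eqref{eq:mgf}, $\E(T-D)_+\le\E e^{T-D}\le1$. The last term of~\eqref{eq:claim} thus has mean at most $C(nD+n^3)/\ell\le\varepsilon/4\le\E Z/4$, and (b) follows.\qed

\section{Proofs of auxiliary lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:curv}
If every choice set has at most $k$ items, then $\Lambda(\Delta)\ge\frac{\beta}{2k}Q(\Delta)$.
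\end{lemma}

\noindent{\bf Proof.}
Let $g(s)=\Lambda(s\Delta)$ for $s\in[0,1]$. The point $u=u^\star+s\Delta$ lies in $\Theta_B$, so $P_u(x\mid S_j)\ge\beta/k$ for all $x\in S_j$. The second derivative of a log-sum-exp is a variance, and hence
\[
-g''(s)=\sum_{j=1}^m\min_{c\in\mathbb{R}}\sum_{x\in S_j}P_u(x\mid S_j)\big(\Delta_x(S_j)-c\big)^2\ge\frac\beta kQ(\Delta).
\]
Since $g$ is largest at $s=1$, we have $g'(1)\ge0$. Taylor's formula at $1$ gives $0=g(0)\le g(1)-\frac{\beta}{2k}Q(\Delta)$.\qed

\begin{lemma}\label{lem:mix}
Suppose that $\sum_j\max_{x\in S_j}\|\phi(x,S_j)\|^2\le K$ for every possible dataset. Then for every $a>0$ and every vector $h\in\mathbb{R}^d$ depending on the data,
\[
\E\exp\Big(\Lambda(h)-\frac a2\|h\|^2\Big)\le\Big(1+\frac K{ad}\Big)^{d/2}.
\]
\end{lemma}

\noindent{\bf Proof.}
Fix the data. Let $s=1/(a+K/d)$, and let $\pi$ and $\rho$ be the densities of $\mathcal N(0,I/a)$ and $\mathcal N(h,sI)$. For $v\sim\rho$, the utility $v_x(S)$ has mean $h_x(S)$, and $e^{v_x(S)}$ has mean $e^{h_x(S)+s\|\phi(x,S)\|^2/2}$. Jensen's inequality, applied to the logarithm of each denominator in the likelihood, therefore gives
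\[
\int\Lambda\,\rho\ge\Lambda(h)-\frac{sK}2.
\]
By Jensen's inequality again, and the formula for the relative entropy of two Gaussians,
\begin{align*}
\log\int e^{\Lambda}\pi\ \ge\ \int\Lambda\,\rho-\int\rho\log\frac\rho\pi
\ &\ge\ \Lambda(h)-\frac{sK}2-\frac12\Big(a\|h\|^2+asd-d+d\log\frac1{as}\Big)\\
&=\ \Lambda(h)-\frac a2\|h\|^2-\frac d2\log\Big(1+\frac K{ad}\Big),
\end{align*}
where we used $sK+asd=d$. Now exponentiate and average over the data. Since $\E e^{\Lambda(v)}=1$ for each fixed $v$, and $\pi$ does not depend on the data, $\E\int e^\Lambda\pi=1$.\qed

\begin{lemma}\label{lem:count}
For PL or CRS rankings with $u^\star\in\Theta_B$, we have $\Prob[\G^c]\le n^3e^{-\beta\ell/24}$.
\end{lemma}

\noindent{\bf Proof.}
Fix $x,y,z$. In one ranking, condition on the set $S$ from which the first of these three items is chosen. That item is $z$ with probability
\[
\frac{e^{u^\star_z(S)}}{e^{u^\star_x(S)}+e^{u^\star_y(S)}+e^{u^\star_z(S)}}\ge\frac\beta3.
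\]
So $N(z;x,y)$ is binomial with mean $\mu\ge\beta\ell/3$. Apply the Chernoff bound $\Prob[N(z;x,y)\le\mu/2]\le e^{-\mu/8}$ and sum over the triples.\qed

\begin{lemma}\label{lem:design}
Consider the CDM form $Q$ and matrix $L$ of $\ell$ rankings.
\begin{enumerate}
\item[(i)] On $\G$, every $v\perp\1$, split as in~\eqref{eq:split}, satisfies
\[
\|w\|^2\le\frac{36}{\beta\ell}Q(v),\qquad\|v\|^2\le\frac{72n^2}{\beta\ell}Q(v).
\]
\item[(ii)] For every dataset, $\lambda_2(L)\le1/(n-1)\le2/n$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
(i) For distinct $x,y,z\in S$,
\[
v_{xz}-v_{yz}=\big[v_x(S)-v_y(S)\big]-\big[v_x(S\setminus z)-v_y(S\setminus z)\big].
\]
Squaring, summing over pairs and using~\eqref{eq:q}, we get
\[
\sum_{\{x,y\}\subseteq S\setminus z}(v_{xz}-v_{yz})^2\le2n\big(q_S(v)+q_{S\setminus z}(v)\big).
\]
Sum this over all choices $(z,S)$ in the data with $|S|\ge3$. The set $S\setminus z$ is the next choice set of the same ranking, so each term of $Q(v)$ appears at most twice on the right. On the left, $(v_{xz}-v_{yz})^2$ appears $N(z;x,y)$ times. Thus, on $\G$,
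\[
4nQ(v)\ge\frac{\beta\ell}6\sum_z\sum_{\{x,y\}\subseteq\X\setminus z}(v_{xz}-v_{yz})^2=\frac{\beta\ell}6(n-1)\|w\|^2.
\]
With $M=6Q(v)/(\beta\ell)$, this gives $\|w\|^2\le6M$ for $n\ge3$. For $n=2$ the same holds because $w=0$.

The top choices control $b$. The numbers $v_x(\X)$ sum to $\1^Tv=0$, and $\X$ is a choice set of every ranking, so $\sum_xv_x(\X)^2=q_\X(v)\le Q(v)/\ell\le M$. Since $\sum_{z\ne x}b_z=-b_x$, we have $b_x=\sum_{z\ne x}w_{xz}-v_x(\X)$. By Cauchy-Schwarz,
\[
\|b\|^2\le2(n-1)\|w\|^2+2M\le12nM.
\]
Hence $\|v\|^2=\|w\|^2+(n-1)\|b\|^2\le12n^2M$.

(ii) Take $v_{xz}=b_z$ for any nonzero $b$ whose entries sum to zero, so that $v\perp\1$. Then $v_x(S)=\sum_{z\in S}b_z-b_x$, and so $q_S(v)\le\|b\|^2=\|v\|^2/(n-1)$ for every $S$. Averaging over the choice sets gives $v^TLv\le\|v\|^2/(n-1)$.\qed

\end{document}
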